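# A Classification of Hermitian Rank-One Decomposition Theorems with Irreducible Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a system of Hermitian matrices $A_1,\dots,A_m$ decomposable if every positive semidefinite solution of $A_i\bullet X=0$, $i=1,\dots,m$, is a sum of rank-one solutions. Two matrices always form a decomposable system, and three need not. We classify, for every $m$ and in every dimension, the decomposable systems that have a positive definite solution and an irreducible set of vector solutions. Up to free variables and changes of coordinates, the solution sets fall into ten explicit types. For an arbitrary decomposable system we show that every irreducible component of the solution set is on the same list; we do not determine how the components may be joined. Dually, the list describes the irreducible sets on which every nonnegative Hermitian form is a sum of Hermitian squares. This is a complex counterpart of the theorem of Hilbert and of Blekherman, Smith and Velasco, and it contains infinite families with no real analogue. As applications we obtain an exact semidefinite relaxation for signal design under two constant-phase constraints, and the exact range of validity of an S-lemma with a polynomial multiplier.

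**Keywords:** matrix rank-one decomposition, Hermitian forms, S-lemma, semidefinite relaxation, varieties of minimal degree.

**Mathematics Subject Classification:** 90C22, 90C20, 14P05, 14N05.

## 1 Introduction

A rank-one decomposition theorem splits a positive semidefinite solution of some linear matrix equations into rank-one solutions. Every such theorem makes a family of non-convex quadratic programs solvable by semidefinite programming (SDP), and has a version of the S-lemma as its dual.

Sturm and Zhang [15] proved such a theorem for one real symmetric matrix, and Huang and Zhang [12] for two Hermitian matrices. Ai, Huang and Zhang [1] treated three Hermitian matrices. They had to exempt two terms of the decomposition, and their examples show that a complete decomposition can fail to exist. From three equations on, the answer therefore depends on the matrices. One may test individual instances, as in [2]. However, some systems with arbitrarily many equations admit a decomposition of *every* solution. Toeplitz matrices and the equations behind the Kalman–Yakubovich–Popov lemma [14] are examples. This raises the question of which Hermitian rank-one decomposition theorems exist.

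The real question has been studied thoroughly. Blekherman, Smith and Velasco [7], extending Hilbert's theorem on sums of squares, showed that the irreducible solution sets are the varieties of minimal degree. Reducible varieties are treated in [6]. Hildebrand [10] and Argue, Kılınç-Karzan and Wang [3] studied the corresponding rank-one generated cones. These results do not settle the Hermitian question, because $xx^{\rm H}$ has rank two in real coordinates. The real theory is the special case in which the equations include $\operatorname{Im}X=0$.

In this paper we answer the Hermitian question for irreducible solution sets. Several of the ten types in Theorem 2.1 are known:

- Type 1 is the theorem of Huang and Zhang, and type 2 contains that of Sturm and Zhang.
- Type 4 is the matrix Fejér–Riesz theorem, and type 5 contains the two-dimensional trigonometric cases of Bakonyi and Nævdal [4].
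- Type 8 without the projection comes from [7].
- Type 9 follows from a theorem of Woronowicz [16], and type 10 corresponds to Hildebrand's description of the nonnegative cubics on the sphere [11].

To our knowledge the remaining families and the completeness of the list are new. The main tool is projection from a solution. Successive projections are classical, and were used for real sums of squares in [5].

Section 2 states the results and Section 3 proves them, apart from two case analyses that are placed in the appendices. Section 4 gives applications in signal processing, and Section 5 gives two theoretical consequences. Section 6 records how the decompositions are computed.

**Notation.** We write $\mathcal H^n$ for the Hermitian $n\times n$ matrices and $A\bullet X=\operatorname{tr}AX$. The set of complex multiples of real vectors is $\mathbf C\cdot\mathbf R^p$. Projective spaces are complex. "Generic" means outside a proper algebraic subset. An irreducible variety spanning $\mathbf P^{n-1}$ has *minimal degree* if its degree is its codimension plus one. A variety is *totally real* if its real points are Zariski dense.

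## 2 The Main Results

For a system $\mathcal A=(A_1,\dots,A_m)$ in $\mathcal H^n$, put
$$K(\mathcal A)=\{X\succeq0: A_i\bullet X=0\ \forall i\},\qquad Z(\mathcal A)=\{x: x^{\rm H}A_ix=0\ \forall i\}.$$
The system is *decomposable* if every $X\in K(\mathcal A)$ is a sum of matrices $xx^{\rm H}$ with $x\in Z(\mathcal A)$. The equal-value decompositions of [1, 12] are decompositions of a rank-$r$ matrix $X$ for the system $A_i-(A_i\bullet X/r)X^\dagger$, where $X^\dagger$ is the pseudoinverse.

A *cone* $Z\subseteq\mathbf C^n$ is a set invariant under complex scalars. Its *complexification* $\Gamma$ is the Zariski closure of $\{(x,\bar x):0\ne x\in Z\}$ in $\mathbf P^{n-1}\times\mathbf P^{n-1}$. We call $Z$ *closed* if it contains every $x$ with $(x,\bar x)\in\Gamma$, and *irreducible* if $\Gamma$ is. The components of $\Gamma$ define the *components* of $Z$. The cone *generated* by a set is the smallest closed cone containing it.

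Let $L(Z)$ be the real span of $\{xx^{\rm H}:x\in Z\}$. Then $S(Z)=L(Z)^\perp$ is the space of Hermitian forms vanishing on $Z$. We call $Z$ *exact* if every positive semidefinite matrix in $L(Z)$ is a sum of matrices $xx^{\rm H}$ with $x\in Z$. Since rank-one matrices span extreme rays, the exact cones are precisely the solution sets of decomposable systems.

Two constructions appear in the list. For a real $p\times p$ matrix $M$ whose square is a scalar matrix, let $Z_M$ be the cone generated by
$$c\rho+dM\rho,\qquad c,d\in\mathbf C,\ \rho\in\mathbf R^p .$$
For integers $\alpha_1,\dots,\alpha_r\ge0$ with sum $s$, let
$$\langle t,w\rangle=(t^jw_i)_{1\le i\le r,\ 0\le j\le\alpha_i}\in\mathbf C^{s+r}.$$

**Theorem 2.1.** *Let $Z$ be a closed irreducible cone spanning $\mathbf C^n$. Then $Z$ is exact if and only if, after an invertible linear change of variables, $Z=Z_0\times\mathbf C^k$ with $k\ge0$ and $Z_0$ of one of the following types.*

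*(a) For some Hermitian matrices $A_1,A_2$ and complex matrix $P$, the cone $Z_0$ is a component of*

1. $\{x: x^{\rm H}A_1x=x^{\rm H}A_2x=0\}$;
2. $\{x: Px\in\mathbf C\cdot\mathbf R^p,\ x^{\rm H}A_1x=0\}$;
3. $\{x: Px\in Z_M\}$.

*(b) We have $s\ge1$, and $Z_0$ is generated by the vectors $\langle t,w\rangle$ for which $t$ is real and*

4. *$w\in\mathbf C^r$ is arbitrary;*
5. *$B(t)$ is indefinite and $w^{\rm H}B(t)w=0$, where $B$ is a Hermitian matrix polynomial with $\deg B_{ij}\le\alpha_i+\alpha_j+1-s$;*
6. *$w_1,\dots,w_{r-1}$ are real, where $r\ge3$ and $\alpha_r=1$; or, in a second form, $w_1,\dots,w_{r-2}$ and $w_{r-1}+tw_r$ are real, where $r\ge3$ and $\alpha_{r-1}=\alpha_r=0$;*
7. *$g(t)>0$ and $\bar w\in\mathbf C\,J(t)w$, where $J$ is a matrix polynomial with $\deg J_{ij}\le\alpha_j-\alpha_i+1$ and $\bar JJ=gI$ for a scalar polynomial $g$.*

*(c) The cone $Z_0$ is generated by*

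8. *the real points of a totally real variety of minimal degree, or their images under projection from one (possibly non-real) point of that variety;*
9. *the vectors $v\otimes\rho$ with $v\in\mathbf C^2$, $\rho\in\mathbf R^3$;*
10. *the vectors $(1,\tau,\tau^2)\otimes(1,\bar\tau)$ with $\tau\in\mathbf C$.*

A negative degree bound means that the entry is zero. The types overlap. The next theorem restates the result for systems.

**Theorem 2.2.** *(a) Suppose that $K(\mathcal A)$ contains a positive definite matrix and that $Z=Z(\mathcal A)$ is irreducible. Then $\mathcal A$ is decomposable if and only if it spans $S(Z)$ and $Z$ is listed in Theorem 2.1.*

*(b) For every decomposable system, each component of the solution set, regarded as a cone in its own span, is listed in Theorem 2.1.*

The dual statement is an S-lemma.

**Theorem 2.3.** *A closed irreducible cone $Z$ spanning $\mathbf C^n$ is listed in Theorem 2.1 if and only if every Hermitian form that is nonnegative on $Z$ agrees on $Z$ with a sum $\sum_j|\ell_j(x)|^2$, where the $\ell_j$ are complex linear forms.*

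Two examples show the limits of Theorem 2.2.

**Example 1.** As in [1], take the three Pauli matrices, and extend them by zeros to $\mathbf C^3$. The solution set is the line $x_1=x_2=0$, which is exact. The matrix solution $I_3$ cannot be decomposed. Thus exactness of the solution set alone does not make a system decomposable.

**Example 2.** The solution set of $x_1\bar x_3=x_2\bar x_4=0$ consists of four coordinate planes, each of them exact. The Gram matrix of the planar unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$ is a matrix solution. A nonzero vector in its range has at most one zero coordinate, so this matrix cannot be decomposed. Thus the converse of part (b) fails.

## 3 Proofs of the Main Results

We begin with some elementary facts. The dimension count in part (b) follows Pataki [13].

**Lemma 3.1.** *(a) If $Z$ is exact, so is $\{x:Px\in Z\}$ for every matrix $P$.*

*(b) The sets displayed in types 1 and 2 are exact.*

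*(c) A closed spanning cone $Z$ is exact if and only if every Hermitian form nonnegative on $Z$ agrees on $Z$ with a positive semidefinite form.*

*Proof.* (a) Let $X=GG^{\rm H}$ with $PXP^{\rm H}\in L(Z)$, and write $PXP^{\rm H}=\sum_j u_ju_j^{\rm H}$ with $u_j\in Z$. After adding zero columns, $PGU=[u_1,u_2,\dots]$ for a unitary $U$. The columns of $GU$ decompose $X$.

(b) Let $X=GG^{\rm H}$ be a matrix solution, where $G$ has $r\ge2$ independent columns. Consider the $\Delta\in\mathcal H^r$ for which $G\Delta G^{\rm H}$ satisfies the equations. In type 1 they form a space of dimension at least $r^2-2\ge2$. In type 2 the first group of equations says that $PXP^{\rm H}$ is real. The range of $PG$ then has a real basis, so this group imposes at most $r(r-1)/2$ conditions. The dimension is at least $r(r+1)/2-1\ge2$. In both cases $X$ does not span an extreme ray.

(c) The convex cone generated by the $xx^{\rm H}$, $x\in Z$, is closed. Since $L(Z)$ contains a positive definite matrix, the dual of its positive semidefinite part is $\{Q\succeq0\}+S(Z)$. Now compare the dual cones. □

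For the rest of this section, $Z$ is a closed irreducible spanning cone and $D=\dim\Gamma$. A point $x\in Z$ is *smooth* if $(x,\bar x)$ is smooth on $\Gamma$. Near such a point the projectivization of $Z$ is a real manifold of dimension $D$, and each open piece of it is Zariski dense in $\Gamma$. Every $A\in S(Z)$ gives an equation $y^{\rm T}Ax=0$ on $\Gamma$.

Fix a smooth point $x_0$, and let $\pi$ be the projection onto $\mathbf C^n/\mathbf Cx_0$. Let $Z'$ be the cone generated by $\pi(Z)$. Primes will denote the objects attached to $Z'$. Then
$$S(Z')=\{A\in S(Z):Ax_0=0\}.$$
We call $Z$ *regular at $x_0$* if the differentials of the forms in $S(Z)$ cut out its tangent space. Equivalently, the kernel of the surjection $L(Z)\to L(Z')$ is the tangent space of $\{xx^{\rm H}:x\in Z\}$ at $x_0x_0^{\rm H}$. Regularity at one point implies regularity at a generic point.

Choose coordinates $x=(\varphi,u,w,\zeta)$ such that $x_0=(1,0,0,0)$ and the tangent space in the chart $\varphi=1$ is $\{u\in\mathbf R^a,\ w\in\mathbf C^b,\ \zeta=0\}$. Thus $D=a+2b$. Regularity means that $Z$ satisfies equations
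$$\operatorname{Im}(\bar\varphi u)=q(u,w,\zeta),\qquad \bar\varphi\zeta=\tilde q(u,w,\zeta),\tag{3.1}$$
where $q$ and $\tilde q$ are vectors of sesquilinear forms and $q$ is real valued.

**Lemma 3.2.** *(a) Let $p\ge2$, and let $q(u,w)$ be a vector of $p$ Hermitian forms that is parallel to $u$ whenever $0\neq u\in\mathbf R^p$. Then there is a complex linear form $\lambda(u,w)$ such that $q=\operatorname{Im}(\bar\lambda u)$ whenever $u\in\mathbf C\cdot\mathbf R^p$.*

*(b) Suppose that $Z$ is regular at $x_0$ and $\dim\Gamma'<D$. Then $Z$ is the zero set of one Hermitian form (possibly zero), or $Z=(\mathbf C\cdot\mathbf R^{a+1})\times\mathbf C^b$ in suitable coordinates. In both cases $Z'$ is exact.*

*Proof.* (a) For real $u$ we have the polynomial identities $q_iu_j=q_ju_i$. Hence $q=\ell u$ for a real linear form $\ell(u,w)$. Write $\ell=\operatorname{Im}\bar\lambda$ and use invariance under a common phase.

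(b) For generic $x\in Z$, the projective line through $x_0$ and $x$ contains infinitely many points of $Z$. On this line, a form $A\in S(Z)$ takes the value $2\operatorname{Re}(\bar c_0c_1x_0^{\rm H}Ax)$ at $c_0x_0+c_1x$. So the numbers $x_0^{\rm H}Ax$, $A\in S(Z)$, lie on one real line. By (3.1), this forces $\zeta=0$ and $u\in\mathbf C\cdot\mathbf R^a$. As $Z$ spans, there are no variables $\zeta$.

If $a\le1$, then $Z$ is the whole space or the irreducible quadric (3.1), and $Z'$ is the whole quotient. If $a\ge2$, the generic line above is not contained in $Z$, so $\dim\Gamma'=D-1$. Comparing dimensions gives $Z'=(\mathbf C\cdot\mathbf R^a)\times\mathbf C^b$. Part (a) applies to $q$, and (3.1) becomes $(\varphi-\lambda,u)\in\mathbf C\cdot\mathbf R^{a+1}$. This cone is irreducible of dimension $D$, so it equals $Z$. □

The next proposition is the basis of all our inductions.

**Proposition 3.3.** *(a) Every component of the solution set of a decomposable system is exact.*

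*(b) Let $x_0$ be any smooth point of $Z$. Then $Z$ is exact if and only if it is regular at $x_0$ and $Z'$ is exact.*

*Proof.* Say that $Z$ *occurs in $\mathcal A$ along $\Omega$* if $\Omega$ is a nonempty set of smooth points, invariant under nonzero scalars, that is open in both $Z$ and $Z(\mathcal A)$. Every component of $Z(\mathcal A)$ occurs in $\mathcal A$. Restriction to a subspace preserves decomposability, so we may assume that $Z$ spans. In Steps 1 and 2, let $Z$ occur in a decomposable system $\mathcal A$ along $\Omega$, and let $x_0\in\Omega$ be a unit vector.

*Step 1: $Z$ is regular at $x_0$.* Let $z\perp x_0$ satisfy $\operatorname{Re}(x_0^{\rm H}A_iz)=0$ for all $i$. Choose $X_0\in K(\mathcal A)$ with $X_0\succeq zz^{\rm H}$. For $\epsilon>0$ we can decompose
$$x_0x_0^{\rm H}+\epsilon(x_0z^{\rm H}+zx_0^{\rm H})+\epsilon^2X_0=\sum_{j=1}^{n^2}(c_jx_0+\epsilon z_j)(c_jx_0+\epsilon z_j)^{\rm H}$$
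into solutions, with $c_j\ge0$ and $z_j\perp x_0$. Comparison of blocks shows that the $c_j,z_j$ are bounded and that $\sum_j c_jz_j=z+O(\epsilon)$. Pass to a convergent subsequence as $\epsilon\to0$. If $\lim c_j>0$, then $x_0+\epsilon z_j/c_j$ eventually lies in $\Omega$, so $\lim z_j$ is tangent to $Z$. Hence $z$ is tangent to $Z$.

*Step 2: $Z'$ occurs in a decomposable system along $\pi(\Omega_1)$, for some open $\Omega_1\subseteq\Omega$ on which $\pi:Z\to Z'$ is a submersion.* If $\dim\Gamma'<D$, this follows from Lemma 3.2(b). Otherwise let $\mathcal A'$ be the system on the quotient given by $\{A\in\operatorname{span}\mathcal A:Ax_0=0\}$.

A positive definite solution of $\mathcal A'$ lifts to a Hermitian solution of $\mathcal A$. The lift becomes positive definite after adding a large multiple of $x_0x_0^{\rm H}$. Positive definite matrices are dense in $K(\mathcal A')$. Therefore $\mathcal A'$ is decomposable, and $Z(\mathcal A')$ is the Euclidean closure of $\pi(Z(\mathcal A))$.

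Now work projectively, and take a generic $x\in\Omega$. It is isolated among the solutions on the line through $x_0$ and $x$. By the formula in the proof of Lemma 3.2(b), that line contains no other solution except $x_0$. Thus solutions whose projections tend to $\pi x$ accumulate only at $x_0$ and $x$, and eventually lie in $\Omega$. So $Z(\mathcal A')$ and $Z'$ coincide near $\pi x$.

*Step 3: sums of $j$ solutions.* Iterating Steps 1 and 2 gives a basis $x_1,\dots,x_n$ of smooth points of $Z$ with the following property:

(∗) For each $j$, the projection of $Z$ from $x_1,\dots,x_{j-1}$ is a submersion at $x_j$, and the projected cone is smooth and regular at the image of $x_j$.

We show that (∗) implies exactness. Let $\sigma_1$ be the set of matrices $xy^{\rm T}$ with $(x,y)\in\Gamma$, together with zero, and let $L_{\mathbf C}$ be its span. Let $\sigma_j$ be the Zariski closure of the set of sums of $j$ elements of $\sigma_1$. It is an irreducible subset of
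$$R_j=\{X\in L_{\mathbf C}:\operatorname{rank}X\le j\}.$$
Let $T_i$ be the tangent space of $\sigma_1$ at $x_ix_i^{\rm H}$. Let $N_j\subseteq L_{\mathbf C}$ be the kernel of the two-sided projection from $x_1,\dots,x_j$. By (∗), $N_j=N_{j-1}+T_j$, so $N_j=T_1+\dots+T_j$ and $\dim N_j\le\dim\sigma_j$. On the other hand, $N_j$ contains the Zariski tangent space of $R_j$ at $\sum_{i\le j}x_ix_i^{\rm H}$. Hence $\sigma_j$ is a component of $R_j$. In particular, $\sigma_n=L_{\mathbf C}$.

*Step 4: exactness.* Choose dense Zariski open sets $G_j\subseteq\sigma_j$ inductively. We require that every element of $G_j$ has rank $j$ and lies on no other component of $R_j$. For $j\ge2$ we also require that it is a sum of $j$ elements of $\sigma_1$, any $j-1$ of which have their sum in $G_{j-1}$. This is possible because the image of a dominant morphism contains a dense open set.

We claim that every positive semidefinite $X\in G_j$ can be decomposed in $Z$. This is clear for $j=1$. For $j\ge2$, let $U$ be the range of $X$, and consider the $j\times j$ determinant on $L_U=L_{\mathbf C}\cap(U\otimes\bar U)$. On the span of the $j$ summands of $X$, it is a nonzero multiple of the product of their coefficients. So each irreducible factor of the determinant vanishes at a point of $G_{j-1}$.

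The zero set of such a factor is an irreducible subset of $R_{j-1}$ that meets $G_{j-1}$. It therefore lies in $\sigma_{j-1}$, and its generic point lies in $G_{j-1}$. Hence the singular elements of $L_U$ outside $G_{j-1}$ have codimension at least two.

Choose a real line of Hermitian matrices in $L_U$ that passes through $X$, has an indefinite direction, and avoids these elements. It leaves the positive semidefinite cone at two points of $G_{j-1}$, and the claim follows by induction. For $j=n$ the claim covers a dense set of positive semidefinite matrices in $L(Z)$. So $Z$ is exact.

This proves (a). Steps 1 and 2 then give the "only if" part of (b). For the "if" part, take $x_1=x_0$, and apply Steps 1 and 2 to $Z'$ along the submersive image of an open subset of $Z$. This produces a basis satisfying (∗). □

Let $Y\subseteq\mathbf P^{n-1}$ be the first projection of $\Gamma$. At a generic point we have $\dim Y=a+b$, and the fibres of $\Gamma\to Y$ have dimension $b$. Suppose that the generic fibre is a linear space $\mathbf P(F_x)$. On a generic curve section of $Y$, the spaces $F_x$ form a vector bundle $F$. We put $\delta=-\deg F$.

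**Lemma 3.4.** *Suppose that $Z$ is regular at a generic point $x_0$.*

*(a) The generic fibres of $\Gamma\to Y$ are linear.*

*(b) If $Y$ has minimal degree $s\ge2$, then $Y'$ has minimal degree $s-1$, the generic fibres of $\Gamma'\to Y'$ are linear, and $\delta'=\delta-1$.*

*(c) If $Z$ is exact, then $Y$ has minimal degree, say $s$, and $\delta\le s+1$.*

*Proof.* (a) Near a generic point, $\Gamma$ is defined by the equations $y^{\rm T}Ax=0$, $A\in S(Z)$. These are linear in $y$.

(b) We first make a computation that is valid whenever $Y$ has minimal degree and $a\ge1$. Let $C=Y\cap\Lambda$, where $\Lambda$ is a generic linear space of codimension $a+b-1$ through $x_0$. Let $\tilde F$ be the subbundle generated by the image of $F$ in $\mathbf C^n/\mathbf C\bar x_0$. Then $\deg\tilde F-\deg F$ is the length of the subscheme of $C$ on which $\bar x_0\in F_x$.

This subscheme contains $x_0$. It also lies in the linear space $\{x:x_0^{\rm H}Ax=0\ \forall A\in S(Z)\}$, which has projective dimension $b$ and so meets $\Lambda$ only in the reduced point $x_0$. Therefore
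$$-\deg\tilde F=\delta-1.\tag{3.2}$$
If $s\ge2$, then $a\ge1$, and $\pi$ maps $Y$ birationally onto a variety of minimal degree $s-1$. The generic fibres of $\Gamma'$ are the images of those of $\Gamma$, and $\pi(C)$ is a generic curve section of $Y'$. So (3.2) proves (b).

(c) Use induction on $n$. If $\dim\Gamma'<D$, then Lemma 3.2(b) gives $s=1$ and $\delta\le1$. Otherwise, for generic $x\in Z$, the numbers $x_0^{\rm H}Ax$ span $\mathbf C$ over $\mathbf R$. On the product of the line through $x_0,x$ with its conjugate, the bilinear equations then have only the solutions $(x_0,\bar x_0)$ and $(x,\bar x)$. Hence $\Gamma\dashrightarrow\Gamma'$ is birational. Also, $Z'$ is exact by Proposition 3.3, so the generic fibres of $\Gamma'\to Y'$ are linear.

Suppose that $Y\ne\mathbf P^{n-1}$. The map $\Gamma\dashrightarrow Y'$ has irreducible generic fibres and factors through the generically finite map $Y\dashrightarrow Y'$. The latter is therefore birational, and $\deg Y=\deg Y'+1$. Induction and (b) finish this case.

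Suppose that $Y=\mathbf P^{n-1}$. Then $C$ is a line, and $\pi(C)$ is a point. The fibre of $\Gamma'$ over it is a $\mathbf P^{b+1}$, in which $\tilde F$ is a family of hyperplanes. By (3.2), a generic point lies on $\delta-1$ of them. Birationality gives $\delta\le2$. □

The following two lemmas are proved in Appendices A and B.

**Lemma 3.5.** *If $Z$ is exact and $Y=\mathbf P^{n-1}$, then $Z$ is of type 1, 2 or 3.*

**Lemma 3.6.** *Suppose that $\Gamma\to Y$ has linear generic fibres, that $Y$ has minimal degree $s\ge2$, and that $\delta\le s+1$. Then $Z=Z_0\times\mathbf C^k$ with $Z_0$ of one of the types 4–10. Type 9 requires $s=3$, and type 10 requires $s=4$.*

### 3.1 Proof of Theorem 2.1

Necessity follows from Proposition 3.3(b) and Lemmas 3.4–3.6. For sufficiency, Lemma 3.1(a) allows us to ignore the factor $\mathbf C^k$.

*Types 1 and 2.* Apply Lemma 3.1(b) and Proposition 3.3(a).

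*Type 3.* By Lemma 3.1(a) and Proposition 3.3(a), it suffices to treat $Z_M$. We use induction on $p$. If $M$ is scalar, then $Z_M=\mathbf C\cdot\mathbf R^p$, which is exact.

Otherwise the algebra $\mathbb A=\mathbf R[M]$ is $\mathbf R\times\mathbf R$, $\mathbf C$ or $\mathbf R[\epsilon]/(\epsilon^2)$. In each case $\mathbf R^p=\mathbb A\oplus N$ as an $\mathbb A$-module. Then $Z_M$ is generated by the vectors $(z,u)=(z,z\rho)$ with $z\in\mathbb A\otimes\mathbf C$ and $\rho\in N$. Where $z$ is invertible, it is defined by the Hermitian equations
$$\operatorname{Im}(\bar zu)=0.\tag{3.3}$$
So it is regular at $(z_0,0)$ for every invertible $z_0$. Multiplying $z$ by a unit of $\mathbb A$ preserves (3.3), and for generic $z$ the real plane $z\mathbb A$ maps onto $(\mathbb A\otimes\mathbf C)/\mathbf Cz_0$. Hence the projected cone is $\mathbf C\times Z_{M|N}$, and Proposition 3.3(b) applies.

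*Types 4–7.* We first check regularity at a generic point. Write $x_{ij}=t^jw_i$, and choose an index $l$ with $\alpha_l\ge1$. Where $w_l\neq0$, the equations $x_{i,j+1}\bar x_{l0}=x_{ij}\bar x_{l1}$ define the cone of type 4 and its tangent space. On that cone, each function $t^jw_i\bar w_{i'}$ with $j\le\alpha_i+\alpha_{i'}$ is a sesquilinear form in $x$. The remaining conditions, and their tangent spaces, are given by combinations of these functions:

- in type 5, by $w^{\rm H}B(t)w=0$;
- in type 6, by $\operatorname{Im}(w_i\bar w_{i'})=0$ for the real coordinates, together with $\operatorname{Im}((w_{r-1}+tw_r)\bar w_l)=0$ in the second form;
- in type 7, by $\bar w_l(Jw)_i=\bar w_i(Jw)_l$.

Next we show that projection from a generic point $\langle t_0,w_0\rangle$ preserves the type and lowers $s$ by one. Let $\mathcal E=\bigoplus\mathcal O(\alpha_i)$ be the bundle on $\mathbf P^1$ whose sections are the linear forms in $x$. Projection replaces it by the subsheaf $\mathcal E'$ of forms vanishing at the point. An automorphism of $\mathcal E$ makes $w_0$ the coordinate vector of a largest $\alpha_i$. So $\mathcal E'$ is obtained by lowering that $\alpha_i$ by one. This settles type 4.

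In type 5, $B$ is a section of $\mathcal E\otimes\bar{\mathcal E}(1-s)$. Since $w_0^{\rm H}B(t_0)w_0=0$, the product $(t-t_0)B$ is a section of $\mathcal E'\otimes\bar{\mathcal E}'(2-s)$, as required.

Types 6 and 7 are given by a subbundle $\mathcal R\subseteq\mathcal E$ and a map $J:\bar{\mathcal R}\to\mathcal R(\kappa)$; see the end of Appendix B. The pair $(\deg\mathcal E/\mathcal R,\kappa)$ is $(1,0)$ in type 6 and $(0,1)$ in type 7. Put $\mathcal R'=\mathcal R\cap\mathcal E'$. Then $\mathcal E'/\mathcal R'=\mathcal E/\mathcal R$. Moreover, $J$ maps $\bar{\mathcal R}'$ into $\mathcal R'(\kappa)$, because the centre of projection lies in $Z$. So the type is preserved.

By Proposition 3.3(b), it remains to examine the cones obtained at $s=0$.

- Type 4 gives the whole space.
- In type 5 we have $B=B_0+tB_1$, which gives the whole space or one quadric.
- Type 6 gives $(\mathbf C\cdot\mathbf R^{r-2})\times\mathbf C^2$.
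- In type 7 we may translate $t$, rescale $J$ and change coordinates so that $J=I+tJ_1$. Since $\bar JJ$ is scalar, $J_1=cI+\boldsymbol iM$ with $c,M$ real and $M^2$ scalar. This gives $Z_M$.

All these cones are exact.

*Type 8.* By [7, Theorem 1.1], a real quadratic form that is nonnegative on a totally real variety of minimal degree agrees on that variety with a sum of squares of real linear forms. With Lemma 3.1(c), this settles the case without projection.

Let $P$ be the projection from a point $\eta$ of the variety, and let $A$ be nonnegative on $Z$. Then $\xi^{\rm T}P^{\rm H}AP\xi=\sum_j\ell_j(\xi)^2$ on the variety, with real $\ell_j$. Since $P\eta=0$, we get $\sum_j\ell_j(\eta)^2=0$. A real orthogonal change of the $\ell_j$ makes $(\ell_j(\eta))_j$ a multiple of $(1,\boldsymbol i,0,\dots,0)$. On real points the sum equals
$$|\ell_1+\boldsymbol i\ell_2|^2+\sum_{j\ge3}|\ell_j|^2.$$
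All these linear forms vanish at $\eta$, so they factor through $P$. Lemma 3.1(c) applies again.

*Types 9 and 10.* In type 9, write $x_{ij}=v_i\rho_j$. The equations
$$\operatorname{Im}(x_{1j}\bar x_{11})=0,\qquad x_{2j}\bar x_{11}=x_{21}\bar x_{1j}\qquad(j=2,3)$$
give regularity at $e_1\otimes e_1$. Here $s=3$. The Plücker vector of $F_x=\mathbf C^2\otimes\rho$ is quadratic in $\rho$, which gives $\delta=4$. By Lemmas 3.4(b) and 3.6, $Z'$ is of one of the types 4–8, up to free variables. Hence $Z$ is exact.

In type 10, write $x_{jk}=\tau^j\bar\tau^k$. Regularity at $\tau=0$ follows from
$$x_{01}\bar x_{00}=x_{00}\bar x_{10},\quad x_{20}\bar x_{00}=x_{10}\bar x_{01},\quad x_{11}\bar x_{00}=x_{10}\bar x_{10},\quad x_{21}\bar x_{00}=x_{20}\bar x_{10}.$$
Here $\Gamma\cong\mathbf P^1\times\mathbf P^1$, and its two projections have bidegrees $(2,1)$ and $(1,2)$. So $s=4$ and $\delta=5$. Now $Z'$ is of one of the types 4–9, and $Z$ is exact. □

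### 3.2 Proof of Theorem 2.2

If $\mathcal A$ is decomposable and has a positive definite solution, then $Z$ spans $\mathbf C^n$ and $\mathcal A^\perp=\operatorname{span}K(\mathcal A)=L(Z)$. So $\mathcal A$ spans $S(Z)$. When $\mathcal A$ spans $S(Z)$, decomposability of $\mathcal A$ is the same as exactness of $Z$. Thus (a) follows from Theorem 2.1. Part (b) follows from Proposition 3.3(a) and Theorem 2.1. □

### 3.3 Proof of Theorem 2.3

Combine Theorem 2.1 with Lemma 3.1(c). □

## 4 Applications in Signal Processing

### 4.1 Signal design with two constant-phase constraints

Suppose that two groups of linear measurements of a signal must each have constant phase modulo $\pi$. For instance, $P_1$ may select a time window and $P_2$ may sample the spectrum in a band. The two phases are free. For Hermitian $R_0$ and $R_1\succ0$, consider
$$\max\{x^{\rm H}R_0x:\ x^{\rm H}R_1x=1,\ P_1x\in\mathbf C\cdot\mathbf R^{p_1},\ P_2x\in\mathbf C\cdot\mathbf R^{p_2}\}.$$
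For all choices of $P_1$ and $P_2$, this problem has the same value as
$$\max\{R_0\bullet X:\ R_1\bullet X=1,\ P_1XP_1^{\rm H}\text{ and }P_2XP_2^{\rm H}\text{ real},\ X\succeq0\}.$$

To see this, take $M=\operatorname{diag}(I,-I)$. Then $Z_M=(\mathbf C\cdot\mathbf R^{p_1})\times(\mathbf C\cdot\mathbf R^{p_2})$, and $L(Z_M)$ consists of the Hermitian matrices with real diagonal blocks. By type 3 and the proof of Lemma 3.1(a), every feasible $X$ is a convex combination of feasible rank-one matrices. No irreducibility assumption is needed. The corresponding statement for three groups is false, by Theorem 5.2 below applied to $(\mathbf C\cdot\mathbf R^2)^3$.

### 4.2 Arrays with two rows

A planar array with two rows has the steering vectors
$$(1,z_1,\dots,z_1^{\alpha_1},\ z_2,z_2z_1,\dots,z_2z_1^{\alpha_2}),\qquad |z_1|=|z_2|=1,\quad\alpha_1\ge\alpha_2.$$
The substitution $z_1=(t-\boldsymbol i)/(t+\boldsymbol i)$ and a linear change of variables turn these into the vectors $\langle t,w\rangle$ with $|w_2|^2=(1+t^2)^{\alpha_1-\alpha_2}|w_1|^2$. The degree bounds of type 5 hold when $\alpha_1-\alpha_2\le1$. In that case every positive semidefinite matrix with the covariance structure of the array is produced by point sources, in agreement with [4]. Type 5 gives the same conclusion for every relation $w^{\rm H}B(t)w=0$ between the two rows that is indefinite and obeys the degree bounds, with the sources taken in the closed cone it generates.

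## 5 Theoretical Implications of the New Results

### 5.1 An S-lemma with a polynomial multiplier

**Theorem 5.1.** *Let $B\in\mathcal H^r$ be indefinite and let $d\ge1$. The following are equivalent.*

*(i) Whenever a Hermitian matrix polynomial $R$ of degree at most $2d$ satisfies $w^{\rm H}R(t)w\ge0$ for all real $t$ and all $w$ with $w^{\rm H}Bw=0$, there is a real polynomial $\mu$ of degree at most $2d$ such that $R(t)+\mu(t)B\succeq0$ for all real $t$.*

*(ii) Either $r=2$, or $r=3$ and $d=1$.*

*Proof.* Take all $\alpha_i=d$, and let $Z$ be generated by the $\langle t,w\rangle$ with $t$ real and $w^{\rm H}Bw=0$. Hermitian forms in $\langle t,w\rangle$ give all the expressions $w^{\rm H}R(t)w$. By type 4, the positive semidefinite forms give exactly the polynomials $R$ that are positive semidefinite on $\mathbf R$. The expression vanishes on $Z$ exactly when $R=\mu B$. By Lemma 3.1(c), statement (i) therefore says that $Z$ is exact.

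If $(r-2)d\le1$, then $Z$ is of type 5. Otherwise formula (B.3), with $s=rd$ and $\gamma=-2d$, gives $\delta=s+(r-2)d\ge s+2$. By Lemma 3.4(c), $Z$ is not exact. □

### 5.2 Independent constraints

The systems of Theorem 2.2(a) that have many equations always have dependent gradients. In this sense the theorem of Huang and Zhang cannot be extended.

**Theorem 5.2.** *Suppose that $K(\mathcal A)$ contains a positive definite matrix, that $Z(\mathcal A)$ is irreducible, and that $A_1x_0,\dots,A_mx_0$ are linearly independent over $\mathbf R$ for some solution $x_0$. Then $\mathcal A$ is decomposable if and only if $m\le2$.*

*Proof.* Sufficiency is [12]. For necessity, note that $x_0$ is smooth and $D=2n-2-m$. Since $\mathcal A$ spans $S(Z)$, we have $S(Z')=0$. As $Z'$ is exact, it is the whole quotient. Hence $D\ge2n-4$. □

## 6 Computing the Decompositions

Once a system is known to be decomposable, standard rank reduction [10, 13] finds the decomposition.

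**Algorithm 1.** *Input:* a decomposable system $\mathcal A$ and $X\in K(\mathcal A)$ of rank $r\ge1$.

1. Set $X_1=X$.
2. While $\operatorname{rank}X_1\ge2$, write $X_1=GG^{\rm H}$ with independent columns. Find a non-scalar Hermitian $\Delta$ with $(G^{\rm H}A_iG)\bullet\Delta=0$ for all $i$. Replace $X_1$ by $G(\lambda_{\max}(\Delta)I-\Delta)G^{\rm H}$.
3. Write $X_1=yy^{\rm H}$ and output $x=y/\sqrt{y^{\rm H}X^\dagger y}$. Replace $X$ by $X-xx^{\rm H}$, and return to Step 1 unless $X=0$.

Decomposability guarantees that $\Delta$ exists. Each replacement lowers a rank. The algorithm therefore outputs exactly $r$ solutions, after $O(r^2)$ linear systems and eigenvalue problems.

## A Proof of Lemma 3.5

Use the coordinates (3.1) at a generic point. There are no variables $\zeta$, and $Z$ is locally defined by $\operatorname{Im}(\bar\varphi u)=q(u,w)$. If $a\le2$, then $Z$ is of type 1. By Lemma 3.2(b), we may now assume that $a\ge3$ and $\dim\Gamma'=D$.

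Every form in $S(Z')$ vanishes on the tangent space $\mathbf R^a\times\mathbf C^b$, since tangent directions are limits of secant directions. Such a form is a real combination of the forms $\operatorname{Im}(u_i\bar u_j)$. The cone $Z'$ is exact, so these forms define the generic fibres of $\Gamma'$. The fibres have dimension $D-(n-2)=b+1$.

Write the points of $\Gamma'$ as $(u,w;v,w')$. The fibre over a generic $(u,w)$ is then $\Pi_u\times\mathbf C^b$. Here $\Pi_u$ is a two-dimensional subspace containing $u$, defined by real linear conditions on $u\wedge v$. In particular, $\Pi_v=\Pi_u$ for generic $v\in\Pi_u$.

The Plücker vector of $\Pi_u$ has coprime real polynomial entries. Their degree is at most two, by Lemma 3.4(c) applied to $Z'$. Its wedge product with $u$ is zero. By exactness of the Koszul complex, it is $u\wedge\eta$ for a real vector $\eta$, or $u\wedge Mu$ for a real matrix $M$. Moreover, the bilinear version of (3.1) shows that
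$$q(u,w;v,w')\in\Pi_u\quad\text{whenever }v\in\Pi_u.\tag{A.1}$$

*Case 1: the Plücker vector is $u\wedge\eta$.* Make $\eta$ the last coordinate vector, and put $\tilde u=(u_1,\dots,u_{a-1})$. Then $Z'$ is given by $\tilde u\in\mathbf C\cdot\mathbf R^{a-1}$. By (A.1), Lemma 3.2(a) applies to $(q_1,\dots,q_{a-1})$. Hence $Z$ satisfies
$$(\varphi-\lambda,\tilde u)\in\mathbf C\cdot\mathbf R^a,\qquad\operatorname{Im}(\bar\varphi u_a)=q_a.$$
These conditions include $a$ equations with independent differentials at $x_0$. So $Z$ is a component of their solution set, and is of type 2.

*Case 2: the Plücker vector is $u\wedge Mu$.* The planes $\Pi_u$ are invariant under $M$, so $M$ has a quadratic minimal polynomial. After adding a scalar to $M$, we have $M^2=\varepsilon I$.

The zero set of $u\wedge Mu$ has codimension at least two. Hence every polynomial vector with values in $\Pi_u$ is a combination of $u$ and $Mu$ with polynomial coefficients. We claim that, on $\Gamma'$,
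$$q=\lambda_1u+\lambda_2Mu+\mu_1v+\mu_2Mv,\tag{A.2}$$
where the $\lambda_i$ are linear in $(v,w')$ and the $\mu_i$ are linear in $(u,w)$.

By homogeneity, each of the four blocks of $q$ satisfies (A.1) separately. The preceding remark shows that the $(w,w')$ block is zero and that the $(u,w')$ and $(w,v)$ blocks have the form (A.2).

Let $q_0(u,v)$ be the remaining block. After subtracting terms $\lambda_1u+\lambda_2Mu$, we have $q_0(u,u)=0$. Write $q_0(u,Mu)=\ell(u)u+\ell'(u)Mu$. After subtracting $\ell'(u)v-\ell'(v)u$, we may assume that $\ell'=0$. Substituting $u+\tau Mu$ for $u$ now gives
$$(1-\varepsilon\tau^2)\,\ell(u)\,u=\ell(u+\tau Mu)\,(u+\tau Mu).$$
Comparing the coefficients of $Mu$ gives $\ell=0$. This proves (A.2).

On real points, the real part of (A.2) reads $q=\operatorname{Im}(\bar\lambda u+\bar\psi Mu)$, with complex linear forms $\lambda,\psi$ in $(u,w)$. Put $z=(\varphi-\lambda)I-\psi M$. The equations of $Z$ become $\operatorname{Im}(\bar zu)=0$, and $z=I$ at $x_0$. These are the equations (3.3) for the module $\mathbf R[M]\oplus\mathbf R^a$, pulled back by $Px=(z,u)$. Their differentials at $x_0$ are independent, so $Z$ is of type 3. □

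## B Proof of Lemma 3.6

The second projection of $\Gamma$ is the conjugate variety $\bar Y$. Its generic fibre is $\mathbf P(Q_y)$, where $Q_y=\overline{F_{\bar y}}$. Since $Y$ is not linear, $a\ge1$.

We use the del Pezzo–Bertini classification and standard facts on divisors [8, 9]. Let $h$ be the hyperplane class; its sections are the linear forms. The variety $Y$ is one of the following.

- A quadric of rank at least five. Its divisor classes are the multiples of $h$.
- The Veronese surface, or a cone over it. Its classes are the multiples of $h/2$, which has degree two and three independent sections.
- A scroll, that is, the closure of $\{\langle t,w\rangle:t\in\mathbf C,\ w\in\mathbf C^r\}$, where $r=a+b$ and $\alpha_1\ge\dots\ge\alpha_r$.

On a scroll, fixing $t$ gives a *ruling*, with class $f$. We take classes on the smooth model, the projective bundle of $\mathcal E=\bigoplus\mathcal O(\alpha_i)$. The class $eh+cf$ has degree $es+c$. Its sections are the sums $\sum_{|I|=e}p_I(t)w^I$ with $\deg p_I\le I\cdot\alpha+c$. If $r\ge2$ and some section is not divisible by $w_1$, then
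$$c\ge-e\alpha_2,\qquad\text{so that}\qquad es+c\ge e(s-\alpha_2).\tag{B.1}$$

It follows that a covering family of linear divisors exists only on a scroll, and consists of its rulings. The one exception is the quadric of rank four, $\alpha=(1,1,0,\dots,0)$. It has a second scroll structure, with parameter $w_2/w_1$ and class $\tilde f=h-f$.

We also need the following observation.

(R) *If $\bar x$ is parallel to $Jx$ on an irreducible spanning cone, where $J$ is invertible, then the cone lies in $\mathbf C\cdot\mathbf R^n$ in suitable coordinates.*

Indeed, the cone lies in one eigenspace of $\bar JJ$, so $\bar JJ$ is scalar. From $\bar x=\lambda Jx$ we get $x=|\lambda|^2\bar JJx$, so the scalar is positive. After scaling, $x\mapsto\overline{Jx}$ is an antilinear involution, and we choose a basis of fixed vectors.

*Case 1: $a=1$.* The $\mathbf P(F_x)$ are linear divisors covering $\bar Y$, so they are rulings. The $\mathbf P(Q_y)$ are the conjugate rulings of $Y$. Thus $\Gamma$ matches the two pencils bijectively, and $Z$ is given by $\bar t=\theta(t)$ for a Möbius map $\theta$. Since real points are dense, this equation defines a circle. We take that circle to be the real line, and obtain type 4.

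From now on, $a\ge2$. Let $\omega(x)$ be the Plücker vector of $F_x$, with common factors removed. Its entries are sections of a class $\Theta$ of degree $\delta$.

Let $W\subseteq\mathbf C^n$ be a generic subspace of codimension $b$. By Bertini's theorem, $\bar Y_W=\bar Y\cap\mathbf P(W)$ is irreducible, has dimension $a$ and degree $s$, and spans $\mathbf P(W)$. The map $x\mapsto F_x\cap W$ is linear in $\omega(x)$. It dominates $\bar Y_W$, with generic fibres $\mathbf P(Q_y)$. Therefore
$$\Theta\text{ has at least }\dim W=s+a\text{ independent sections, and }\dim\omega(Y)\ge a.\tag{B.2}$$

A second observation identifies free variables.

(V) *Suppose that for generic $W$ there is a subspace $N_W$ of the vertex of $Y$ such that $Q_y=N_W+\mathbf Cx$ for generic $y\in\bar Y_W$ and generic $x\in Q_y$. Then $Z=Z_0\times\mathbf C^b$.*

Indeed, $N_W$ is the intersection of $Q_y$ with the vertex. Two generic points $y$ lie in a common generic $W$, so $N_W=N$ is constant. Thus $\Gamma$ is invariant under translations of $x$ by $N$ and, by conjugation, of $y$ by $\bar N$.

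*Case 2: $\omega$ can be given by linear forms.* Then $Y\dashrightarrow\bar Y_W$ is a linear projection with a kernel $N_W$ of dimension $b$. By dimension, $Y$ is the whole cone over $\bar Y_W$, so (V) applies. After removing $\mathbf C^b$, the variety $\Gamma$ is the graph of a linear isomorphism. By (R), we obtain type 8.

If $Y$ is not a scroll, then $\delta\le s+1$ and (B.2) force $\Theta=h$, which is Case 2. So let $Y$ be a scroll and $\Theta=eh+cf$. By (B.2), $e\ge1$. If $e=1$, then $c\le1$, and $c\le0$ falls under Case 2. Two cases remain.

*Case 3: $e\ge2$.* We use (B.1), together with $es+c\le s+1$ and $\alpha_2\le s/2$. Omitting the zero entries of $\alpha$, the possibilities are as follows, with $k\ge1$.

| $\alpha$ | $(e,c)$ |
|---|---|
| $(1,1)$ | $(3,-3)$ |
| $(k,k)$ | $(2,-2k)$ or $(2,1-2k)$ |
| $(k,k,1)$ | $(2,-2k)$ |
| $(k+1,k)$ | $(2,-2k)$ |

In three situations the sections depend only on $w_1,w_2$: when $e=3$, when $\alpha=(k,k)$ and $c=-2k$, and when $\alpha=(k,k,1)$ with $k\ge2$. This contradicts (B.2). In the other entries with $k\ge2$ there are only six sections, so (B.2) gives $s\le4$. If $\alpha=(1,1)$ and $c=-1$, then $\Theta=h+\tilde f$, which is Case 4 for the second scroll structure. Three subcases are left.

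(i) *$\alpha=(1,1,1)$.* The sections are the quadratic forms in $w_1,w_2,w_3$. So $\omega$ factors through a map $Y\dashrightarrow\mathbf P^2$ whose fibres are linear of dimension $r-2$. By (B.2), $a=2$ and $b=r-2$. Each $\mathbf P(Q_y)$ is a union of these fibres, and hence is a single fibre. By conjugation the same holds for $\mathbf P(F_x)$. Therefore $\Gamma$ is the pullback of the graph of a birational map of $\mathbf P^2$.

The Plücker vector of a fibre is quadratic in its base point. Since $\omega$ is also quadratic, the birational map is linear. By (R), we obtain type 9.

(ii) *$\alpha=(2,2)$.* The sections have bidegree $(1,2)$ in $t$ and $(w_1:w_2)$. As in (i), $\Gamma$ comes from a birational map of $\mathbf P^1\times\mathbf P^1$. Let $d_1,d_2$ be the bidegrees of its two non-constant components. The Plücker vector of a fibre has bidegree $(2,1)$, so $2d_1+d_2=(1,2)$. Hence $d_1=(0,1)$ and $d_2=(1,0)$. After a linear change of $(w_1,w_2)$, the real points satisfy $w_2/w_1=\bar t$. This is type 10.

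(iii) *$\alpha=(2,1)$.* The sections of $2h-2f$ are the quadratic forms in $(w_1,tw_1,w_2)$ and the combinations of the products $w_1w_j$, $j\ge3$. They give a birational map $x\mapsto\hat x$ onto a cone $\hat Y$ over the Veronese surface. Its inverse is the projection from a non-vertex point of $\hat Y$.

The map $\hat Y\dashrightarrow\bar Y_W$ is linear, with a kernel of dimension $b+1$. Its image is a cone over a projection $\Sigma$ of the Veronese surface, and $\Sigma$ has degree three and codimension two. It cannot be a twisted cubic, because a generic line of $\mathbf P^2$ would then parametrize that curve by quadratic forms. So $\Sigma$ is a surface in $\mathbf P^4$. Its degree shows that the centre of projection lies on the Veronese surface.

The kernel is therefore spanned by a $b$-dimensional subspace of the vertex and one non-vertex point of $\hat Y$. Projection from such a point is birational. So (V) applies, and we may assume that $b=0$.

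Now $\bar Y$ is also a projection of $\hat Y$ from a non-vertex point. All such projections are equivalent under automorphisms of $\hat Y$, and each is inverted by the sections of $2h-2f$. Hence the lift $\hat y$ of $y$ is a linear function of $\hat x$. By (R), $\hat Y$ is totally real in suitable coordinates, and $Z$ is generated by the projections of its real points. This is type 8.

*Case 4: $\Theta=h+f$.* On each ruling, $\omega$ is a linear map onto a linear space contained in the Grassmannian. Such a linear space consists of all $(b+1)$-dimensional $F$ with $N\subset F\subset E$, for fixed subspaces $N,E$ such that $\dim N=b$ or $\dim E=b+2$; see [9, Lecture 6]. As $t$ varies, the spaces $\mathbf P(E)$ cover $\bar Y$, so they are rulings. Between corresponding rulings, $\Gamma$ is thus given in one of two ways:

- by one bilinear equation of rank at least two, if $a=2$;
- by a projective isomorphism between quotient spaces of dimension $a$, if $a\ge3$.

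The two pencils correspond bijectively, because $\mathbf P(Q_y)$ is irreducible. They are also conjugate to each other. If not, $Y$ would be a quadric of rank four. Both descriptions above are symmetric in $x$ and $y$, so conjugation would make $\omega$ linear on the second family of rulings as well. This contradicts $\Theta=2h-\tilde f$. As in Case 1, we may now take $t$ to be real on $Z$.

Suppose that $a=2$. The bilinear equation is a nowhere vanishing section $B$ of $\mathcal E\otimes\bar{\mathcal E}(\gamma)$, for some integer $\gamma$. It is unique up to a constant, so it can be taken Hermitian. Outside codimension two, $F$ is the kernel of a surjection $\bar{\mathcal E}^*\to\mathcal O(h+\gamma f)$. Taking determinants gives
$$\Theta=h+(s+\gamma)f,\qquad\delta=2s+\gamma.\tag{B.3}$$
This computation holds for every such $B$ of generic rank at least two. In our case it gives $\gamma=1-s$. Since real points are dense, $B(t)$ is indefinite on some interval. This is type 5.

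Suppose that $a\ge3$. The linear forms on the $a$-dimensional quotients form a subbundle $\mathcal R\subseteq\mathcal E$. The isomorphisms form a nowhere vanishing, generically invertible map $J:\bar{\mathcal R}\to\mathcal R(\kappa)$. Comparing degrees gives $\kappa\ge0$. As in (R), $\bar JJ$ is scalar, and it is positive at generic real points of $\Gamma$.

The bundle $\mathcal N=\mathcal E/\mathcal R$ is globally generated, of degree $\nu\ge0$. Outside codimension two, $F$ is an extension of $\mathcal O(-h-\kappa f)$ by $\bar{\mathcal N}^*$. Hence $\kappa+\nu=1$.

It remains to put these data in normal form. This step uses only the global generation of $\mathcal E$, so it is valid for all $s\ge0$, as needed in Section 3.1. Trivial summands of $\mathcal N$ split off from $\mathcal E$ and give free variables, which we remove.

If $(\nu,\kappa)=(0,1)$, then $\mathcal R=\mathcal E$, and we have type 7.

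If $(\nu,\kappa)=(1,0)$, then $\mathcal N=\mathcal O(1)$, and a multiple of $J$ is a real structure on $\mathcal R$. So $\mathcal R=\bigoplus\mathcal O(\beta_i)$ over the reals. The map $H^0(\mathcal E)\to H^0(\mathcal O(1))$ is onto. Hence $H^1(\mathcal R)=0$, and all $\beta_i\ge-1$.

The extension class of $\mathcal E$ lies in $\bigoplus H^1(\mathcal O(\beta_i-1))$. Only the summands with $\beta_i=-1$ contribute to this space, one dimension each. If there is no such summand, the extension splits, and we have the first form of type 6. Otherwise, since $\mathcal E$ has no quotient $\mathcal O(-1)$, there is exactly one such summand and the class is nonzero. That summand is then embedded in a summand $\mathcal O^2$ of $\mathcal E$ by $(1,t)$. This is the second form of type 6. □
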